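# MINIMAX ASYMPTOTICS OF ENTROPY RISK IN NONREGULAR FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Clarke–Barron formula for the minimax relative entropy risk is extended to families that need not be smooth or locally asymptotically normal. The observations are independent and identically distributed, and the parameter is identifiable and lies in a compact subset of an open parameter space. We assume an upper bound on the Hellinger distance and convergence in distribution of the local likelihood ratios at almost every parameter value. The root of the Fisher determinant is then replaced by a functional of the limit process. Unless this functional vanishes almost everywhere, it gives the minimax risk up to $o(1)$ and the limit of the least favorable priors. The convergence assumption holds automatically if the family is Lipschitz in total variation in some coordinates and in Hellinger distance in the others. In that case the limit is a Poisson hyperplane likelihood times a normal likelihood. An example shows that local two-point experiments do not determine the least favorable prior.

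*Key words and phrases.* Minimax risk, Bayes risk, relative entropy, least favorable prior, nonregular families, bounded variation, Poisson hyperplanes, data compression.

## 1. Introduction.

We study the minimax relative entropy risk in parametric families whose densities may have jumps, poles, or supports that move with the parameter. Under the hypotheses described below we find its constant term, construct asymptotically minimax Bayes strategies, and identify the prior that takes the place of Jeffreys' prior.

Let $\Omega\subset\mathbf R^d$ be open. Let $p_\theta(x)$, $\theta\in\Omega$, be jointly measurable probability densities with respect to a $\sigma$-finite Borel measure $\lambda$ on a separable metric space, and let $p_\theta^n$ be the density of $n$ independent observations $X^n$. Nature selects $\theta$ from a nonempty compact set $K\subset\Omega$. The statistician selects a density $q_n$ for $X^n$ and loses the relative entropy $D(p_\theta^n\|q_n)$. The Bayes strategy for a prior $w$ is the mixture $m_n^w=\int p_\theta^n\,w(\theta)\,d\theta$. Its risk, its Bayes risk, and the minimax risk are

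$$R_n(\theta,w)=D(p_\theta^n\|m_n^w),\qquad R_n(w)=\int R_n(\theta,w)w(\theta)\,d\theta,\qquad R_n=\inf_{q_n}\sup_{\theta\in K}D(p_\theta^n\|q_n). \tag{1.1}$$

The main theorem of Clarke and Barron (1990), published in revised form in Clarke and Barron (1994), is that

$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_K\sqrt{\det I(\theta)}\,d\theta+o(1), \tag{1.2}$$

where $I$ is the Fisher information. Their hypotheses include two derivatives of the log-likelihood and moment bounds on them.

To describe the extension, let $\delta_n$ be a diagonal matrix giving the precision with which $n$ observations locate $\theta$. Suppose that the Hellinger distance is $O(n^{-1/2})$ at this scale and that the family is identifiable. Suppose also that, for almost every $\theta$, the ratios $p^n_{\theta+\delta_nu}/p_\theta^n$ converge in finite dimensional distributions to some process $Z_\theta(u)$. We prove that

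$$R_n=\log\frac1{\det\delta_n}+\log\int_KJ(\theta)\,d\theta+o(1),\qquad J(\theta)=\exp\Big\{-E\log\int_{\mathbf R^d}Z_\theta(u)\,du\Big\}, \tag{1.3}$$

provided $\int_KJ>0$. Every asymptotically least favorable sequence of priors then converges weakly to the density proportional to $J$. The convergence to $Z_\theta$ need not be uniform in $\theta$ and may fail on a null set, although $R_n$ involves a supremum over all of $K$.

Our second main result removes the convergence hypothesis for a large class of families. Let $\theta=(\xi,\eta)\in\mathbf R^k\times\mathbf R^l$, and suppose that the family is identifiable, Lipschitz in $\xi$ for total variation, and Lipschitz in $\eta$ for Hellinger distance. We show that $Z_\theta$ then exists almost everywhere and that

$$R_n=k\log n+\frac l2\log\frac n{2\pi e}+\log\int_Ke^{-\mathcal H(\mu_\theta)}\sqrt{\det I(\theta)}\,d\theta+o(1), \tag{1.4}$$

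provided the integral is positive. Here $I$ is the Fisher information for $\eta$, and $\mu_\theta$ is a measure recording the directions and ratios of the jumps of the likelihood in $\xi$. The functional $\mathcal H$ is defined in Section 2. Nothing is assumed about the number, location or smoothness of the jumps. Formula (1.2) is the case $k=0$.

We next relate these results to earlier work. For smooth families, Xie and Barron (1997) extended (1.2) to the whole multinomial simplex. Takeuchi and Barron (2024) gave mixtures attaining the analogous value for pointwise regret. Scholl (1998) proved that the exactly least favorable priors converge to Jeffreys' prior. Without smoothness, Haussler and Opper (1997) obtained the leading term of $R_n$ from Hellinger metric entropy, but their bounds do not give the constant.

The constants previously found in nonregular families concern fixed priors. Ghosal and Samanta (1997) expanded the Bayes risk for one-parameter families whose support varies monotonically, and Ghosal (1997) added regular parameters. Berger, Bernardo and Sun (2009), following Bernardo (1979), expressed the one-parameter reference prior as the exponential of an expected log posterior density. The function $J$ is their expression evaluated in the limit experiment, so its form is not new. Maximizing an expansion over fixed priors, however, only bounds $R_n$ from below. We know of no earlier determination of the minimax constant for general nonregular families.

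The method of limiting likelihood ratio processes is due to Ibragimov and Hasminskii (1981), and our tail estimates adapt those in their Section I.5. Poisson limits for piecewise smooth densities appear in their Chapter V, in Pflug (1983), and, jointly with normal limits, in Chernozhukov and Hong (2004). To obtain such limits from a Lipschitz bound alone we use an idea of Cheeger and Kleiner (2010). They differentiate Lipschitz maps into $L^1$ by means of sets of finite perimeter and a measure of "bad" perimeter. Their conclusion concerns the induced metric, whereas we need the joint law of all the likelihood ratios, including the sizes and orientations of their jumps.

Section 2 contains the conditions and three theorems. They are proved in Sections 3 and 4. Section 5 gives examples.

## 2. Statements of Conditions and Main Results.

We write $|\cdot|$ for the maximum norm, $B_r=\{u:|u|\le r\}$, and vol for Lebesgue measure. The Hellinger distance is given by $h^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\lambda$. Functions of the data have the distribution induced by $P_\theta^n$. We put $\log0=-\infty$.

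A *rate* is a sequence of diagonal matrices $\delta_n$ whose diagonal entries $\delta_{n,i}$ are positive, nonincreasing in $n$, and satisfy

$$A^{-1}(m/n)^{\gamma_1}\le\delta_{n,i}/\delta_{m,i}\le A(m/n)^{\gamma_2},\qquad m\ge n, \tag{2.1}$$

for some $A\ge1$ and $0<\gamma_1\le\gamma_2$. Each coordinate may thus have its own power of $n$, with or without logarithmic factors. Put

$$N_n=\frac1{\det\delta_n},\qquad Z_{n,\theta}(u)=\frac{p^n_{\theta+\delta_nu}(X^n)}{p_\theta^n(X^n)}.$$

**Condition 1:** *There are a compact neighborhood $K'\subset\Omega$ of $K$ and a constant $L$ such that $nh^2(\theta,\theta')\le L$ for all $n$ and all $\theta,\theta'\in K'$ with $|\delta_n^{-1}(\theta'-\theta)|\le1$.*

**Condition 2:** *The map $\theta\mapsto P_\theta$ is one to one on $K$.*

**Condition 3:** *For almost every $\theta\in K$, the finite dimensional distributions of $Z_{n,\theta}$ converge to those of a process $Z_\theta(u)$, $u\in\mathbf R^d$.*

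Define

$$H(\theta)=E\log\int Z_\theta(u)\,du,\qquad J(\theta)=e^{-H(\theta)},\qquad V=\int_KJ(\theta)\,d\theta,$$

with $J=0$ off $K$. We show in Section 3 that $H$ is well defined, possibly equal to $+\infty$, and that $J$ is measurable and bounded. If $V>0$, let $w^*=J/V$.

**Theorem 1:** *Under Conditions 1, 2 and 3,*

$$\lim_{n\to\infty}\,[R_n-\log N_n]=\log V. \tag{2.2}$$

*If $V>0$, the following also hold.*

a) *There are prior densities $w_n$ on $K'$, converging to $w^*$ in $L^1$, for which $\sup_{\theta\in K}R_n(\theta,w_n)=R_n+o(1)$.*

b) *There are priors on $K$ with Bayes risk $R_n-o(1)$. Every sequence of probability measures on $K$ with this property converges weakly to $w^*$.*

**Remark 1:** The priors $w_n$ cannot in general be replaced by $w^*$, even in smooth families. For $N(\theta,1)$ and $K=[0,1]$, the risk of the uniform prior at an endpoint exceeds $R_n$ by $-E\log U+o(1)=1+o(1)$, where $U$ is uniform on $(0,1)$.

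For fixed priors we use a measure of how well $\theta$ is separated from the rest of $K$:

$$\operatorname{sep}(\theta)=1\wedge\inf\{nh^2(\theta,\theta'):\ n\ge1,\ \theta'\in K,\ |\delta_n^{-1}(\theta'-\theta)|>1\}.$$

Under Condition 1 this function is upper semicontinuous, hence measurable.

**Theorem 2:** *Assume Conditions 1, 2 and 3, and let $w$ be a bounded prior density on $K$. For almost every $\theta$ with $w(\theta)>0$,*

$$\lim_{n\to\infty}\,[R_n(\theta,w)-\log N_n]=\log\frac{J(\theta)}{w(\theta)}. \tag{2.3}$$

*If in addition $\int w\log(1/\operatorname{sep})<\infty$, then*

$$\lim_{n\to\infty}\,[R_n(w)-\log N_n]=\int w\log\frac Jw=\log V-D(w\|w^*). \tag{2.4}$$

*Moreover, for almost every $\theta\in K$, $J(\theta)>0$ if and only if $\operatorname{sep}(\theta)>0$.*

The next condition implies Conditions 1 and 3. Write $\theta=(\xi,\eta)\in\mathbf R^k\times\mathbf R^l$, where either $k$ or $l$ may be zero.

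**Condition 4:** *There is a constant $L$ such that, for pairs of points in an open neighborhood of $K$,*

$$\int|p_{\xi,\eta}-p_{\xi',\eta}|\,d\lambda\le L|\xi-\xi'|,\qquad h\big((\xi,\eta),(\xi,\eta')\big)\le L|\eta-\eta'|.$$

To describe the limit, let $\sigma_\rho(s)=1$ for $s>0$ and $\sigma_\rho(s)=\rho$ for $s\le0$. Let $\mu$ be a finite measure on pairs $(\nu,\rho)$, where $\nu$ is a Euclidean unit vector in $\mathbf R^k$ and $0\le\rho<1$. Let $\Pi$ be a Poisson process of triples $(s,\nu,\rho)$ with intensity $(1-\rho)^{-1}\sigma_\rho(s)\,ds\,\mu(d\nu,d\rho)$. Define

$$Z^\mu(u)=\exp\Big\{-\int\nu\cdot u\,d\mu\Big\}\prod_{(s,\nu,\rho)\in\Pi}\frac{\sigma_\rho(s+\nu\cdot u)}{\sigma_\rho(s)},\qquad \mathcal H(\mu)=E\log\int_{\mathbf R^k}Z^\mu(u)\,du. \tag{2.5}$$

Each point of $\Pi$ is a hyperplane across which $Z^\mu$ changes by the factor $\rho$. The sum over $\Pi$ of $\sup_{u\in B_r}|\sigma_\rho(s+\nu\cdot u)/\sigma_\rho(s)-1|$ has finite mean. Hence the product converges, and $Z^\mu$ is almost surely continuous at each fixed $u$. When $k=0$ we take $Z^\mu=1$ and $\mathcal H=0$, and when $l=0$ we take $\det I=1$.

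**Theorem 3:** *Condition 4 implies Conditions 1 and 3, with $\delta_n$ equal to $1/n$ in the coordinates $\xi$ and $1/\sqrt n$ in the coordinates $\eta$. For almost every $\theta\in K$ there is a finite measure $\mu_\theta$, given by (4.4), such that*

$$Z_\theta(u,v)=Z^{\mu_\theta}(u)\exp\{v\cdot\Delta-\tfrac12v^TI(\theta)v\}. \tag{2.6}$$

*Here $I(\theta)=4\int(\nabla_\eta\sqrt{p_\theta})(\nabla_\eta\sqrt{p_\theta})^Td\lambda$, the derivative is taken in $L^2(\lambda)$, and $\Delta\sim N(0,I(\theta))$ is independent of $\Pi$. Consequently*

$$J(\theta)=(2\pi e)^{-l/2}e^{-\mathcal H(\mu_\theta)}\sqrt{\det I(\theta)}. \tag{2.7}$$

*This is positive exactly when $I(\theta)$ is nonsingular and $\int|\nu\cdot u|\,d\mu_\theta>0$ for all $u\ne0$. If that is so on a subset of $K$ of positive measure, and Condition 2 holds, then (1.4) and conclusions a) and b) of Theorem 1 hold.*

**Remark 2:** Continuously differentiable densities with locally bounded Fisher information satisfy Condition 4 with $k=0$. The soundness assumption of Clarke and Barron implies Condition 2. Thus Theorem 3 contains (1.2).

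**Remark 3:** The total variation in Condition 4 cannot be replaced by the smaller quantity $h^2$. A counterexample is given at the end of Section 5.

## 3. Proofs of Theorems 1 and 2.

Conditions 1, 2 and 3 are assumed throughout this section. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $\theta$ and may change from line to line.

We use the strong differentiation theorem of Jessen, Marcinkiewicz and Zygmund (1935). If $f$ is bounded and measurable on $\mathbf R^d$, then for almost every $\theta$ the average of $|f-f(\theta)|$ over a rectangle centered at $\theta$, with sides parallel to the axes, tends to zero with the diameter of the rectangle. We call such a $\theta$ a *strong Lebesgue point*. The theorem extends to functions with values in a separable Hilbert space, by applying it to the distances from a countable dense set.

The first three lemmas give the upper bound on $R_n$.

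**Lemma 3.1:** *Let $\beta=1/(2\gamma_2)$. For $\theta,\theta'\in K'$,*

$$\|p_\theta^n-p_{\theta'}^n\|_1\le C|\delta_n^{-1}(\theta'-\theta)|^\beta. \tag{3.1}$$

*Let $Z$ be either $Z_{n,\theta}$ on $\delta_n^{-1}(K'-\theta)$ or $Z_\theta$ on $\mathbf R^d$. Then $Z$ has a measurable version, and*

$$Z(0)=1,\qquad EZ(u)\le1,\qquad E|Z(u)-Z(v)|\le C|u-v|^\beta. \tag{3.2}$$

*If $Z(u_0)=1$ almost surely and $G\subset u_0+B_\varepsilon$ is a measurable subset of the domain of $Z$, then*

$$P\Big(\int_GZ<\tfrac12\operatorname{vol}G\Big)\le C\varepsilon^\beta. \tag{3.3}$$

**Proof:** We may assume that $t=|\delta_n^{-1}(\theta'-\theta)|$ lies in $(0,1]$. Let $m\ge n$ be the largest integer with $|\delta_m^{-1}(\theta'-\theta)|\le1$. By (2.1), $1<|\delta_{2m}^{-1}(\theta'-\theta)|\le A(2m/n)^{\gamma_2}t$. Hence $nh^2(\theta,\theta')\le Ln/m\le Ct^{2\beta}$. Now (3.1) follows from the general inequality

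$$\|p_\theta^n-p_{\theta'}^n\|_1\le2\sqrt n\,h(\theta,\theta'). \tag{3.4}$$

This gives (3.2) for $Z_{n,\theta}$, and Fatou's lemma gives it for $Z_\theta$. In particular $Z_\theta$ is continuous in probability and so has a measurable version. Finally, (3.3) is Markov's inequality applied to $\int_G|Z-1|$. □

Fix $r\ge1$, and take $n$ so large that $K+\delta_nB_r\subset K'$. For $\theta\in K$ define

$$Y_{n,r}=\int_{B_r}Z_{n,\theta},\qquad Y_r=\int_{B_r}Z_\theta,\qquad H_{n,r}(\theta)=E\log Y_{n,r},\qquad H_r(\theta)=E\log Y_r.$$

Note that $H_{n,r}$ is defined at every point of $K$.

**Lemma 3.2:** i) *$-C\le H_{n,r}(\theta)\le d\log2r$, with $C$ independent of $r$.*

ii) *For each $r$ and $\varepsilon>0$ there is $\zeta\in(0,1]$, independent of $n$, such that $|H_{n,r}(\theta)-H_{n,r}(\theta')|\le\varepsilon$ whenever $\theta,\theta'\in K$ and $|\delta_n^{-1}(\theta'-\theta)|\le\zeta$.*

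iii) *Wherever the convergence in Condition 3 holds, $Y_{n,r}\to Y_r$ in distribution and $H_{n,r}\to H_r$. Also $H_r\uparrow H$ as $r\to\infty$.*

**Proof:** Taking $u_0=0$ and $G=B_\varepsilon$ in (3.3) gives $P(Y_{n,r}<y)\le Cy^{\beta/d}$. Also $EY_{n,r}\le(2r)^d$. This proves i). It also shows that, for fixed $r$, the variables $\log Y_{n,r}$ are uniformly integrable over $n$ and $\theta$.

For ii), write $H_{n,r}(\theta)=\int p\log(q/p)\,d\lambda^n$, where $p=p_\theta^n$ and $q=\int_{B_r}p^n_{\theta+\delta_nu}\,du$. By uniform integrability, truncating the logarithm to $[-M,M]$ changes this integral by at most $\varepsilon/3$ for a suitable $M=M(r,\varepsilon)$. The truncated integrand is a Lipschitz function of $(p,q)\in[0,\infty)^2$. By (3.1), replacing $\theta$ by $\theta'$ changes $p$ and $q$ by at most $C(2r)^d\zeta^\beta$ in $L^1$. This gives ii) for small $\zeta$.

For iii), (3.2) shows that Riemann sums of mesh $\varepsilon$ approximate $Y_{n,r}$ and $Y_r$ in mean to within $C(2r)^d\varepsilon^\beta$. The sums converge in distribution by Condition 3, so the integrals do too. Uniform integrability gives $H_{n,r}\to H_r$, and monotone convergence gives $H_r\uparrow H$. □

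It follows that $J$ is measurable and bounded. The next lemma passes from convergence almost everywhere to a bound on the risk at every point. The device is to use as a prior the local supremum of $e^{-H_{n,r}}$.

**Lemma 3.3:** *For large $n$ there are functions $g_n\ge0$, supported in $K'$ and converging to $J$ in $L^1$, such that the priors $w_n=g_n/\int g_n$ satisfy*

$$\sup_{\theta\in K}R_n(\theta,w_n)\le\log N_n+\log\int g_n. \tag{3.5}$$

**Proof:** Put $J_{n,r}=e^{-H_{n,r}}\mathbf 1_K$, $J_r=e^{-H_r}\mathbf 1_K$, and

$$g_{n,r}(t)=\sup_{u\in B_r}J_{n,r}(t+\delta_nu).$$

This function is upper semicontinuous, supported in $K'$, and bounded uniformly in $n$. For $\theta\in K$ and $u\in B_r$ we have $g_{n,r}(\theta+\delta_nu)\ge e^{-H_{n,r}(\theta)}$. Therefore

$$\frac{\int g_{n,r}(t)p_t^n(X^n)\,dt}{p_\theta^n(X^n)}\ge N_n^{-1}e^{-H_{n,r}(\theta)}Y_{n,r}.$$

The expected logarithm of the right side is $-\log N_n$. Hence (3.5) holds with $g_{n,r}$ in place of $g_n$.

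We next show that $g_{n,r}\to J_r$ in $L^1$ for fixed $r$. By Lemma 3.2, $J_{n,r}\to J_r$ in $L^1$. Since translation is continuous in $L^1$, the functions

$$e_n(t)=\int_{B_{r+1}}\Big(|J_{n,r}(t+\delta_nu)-J_r(t)|+|\mathbf 1_K(t+\delta_nu)-\mathbf 1_K(t)|\Big)du$$

tend to zero in $L^1$. Given $0<\varepsilon<1$, use parts i) and ii) of Lemma 3.2 to choose $\zeta\le1$ such that $|J_{n,r}(\theta)-J_{n,r}(\theta')|\le\varepsilon$ for $\theta,\theta'\in K$ with $|\delta_n^{-1}(\theta'-\theta)|\le\zeta$.

Suppose that $t\in K$ and $e_n(t)<\varepsilon(2\zeta)^d$. Then each cube $u_0+B_\zeta$ with $u_0\in B_r$ contains a point $u$ for which $t+\delta_nu\in K$ and $J_{n,r}(t+\delta_nu)<J_r(t)+\varepsilon$. It follows that

$$J_{n,r}(t)\le g_{n,r}(t)\le J_r(t)+2\varepsilon.$$

If $t\notin K$, then $g_{n,r}(t)=0$ for large $n$. So $g_{n,r}\to J_r$ in measure, and by boundedness in $L^1$. Finally $J_r\to J$ in $L^1$, and we take $g_n=g_{n,r_n}$ with $r_n\to\infty$ sufficiently slowly. □

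The lower bound requires control of $Z_{n,\theta}$ far from the origin. We have assumed no lower bound on $h$, but one holds automatically at the points that contribute to $V$.

**Lemma 3.4:** *If the convergence in Condition 3 holds at $\theta\in K$ and $H(\theta)<\infty$, then $\operatorname{sep}(\theta)>0$.*

**Proof:** Suppose that $\operatorname{sep}(\theta)=0$. Choose $n_j$ and $\theta_j\in K$ with $|\delta_{n_j}^{-1}(\theta_j-\theta)|>1$ and $n_jh^2(\theta,\theta_j)\to0$. Compactness, the continuity of $h$ and Condition 2 give $\theta_j\to\theta$.

Fix $T\ge1$. Let $m_j$ be the least $m$ with $|\delta_m^{-1}(\theta_j-\theta)|>T$, and put $u_j=\delta_{m_j}^{-1}(\theta_j-\theta)$. Then $m_j\to\infty$. By (2.1), $m_j/n_j$ is bounded, and $T<|u_j|\le A2^{\gamma_2}T$ for large $j$. By (3.4), $E|Z_{m_j,\theta}(u_j)-1|\to0$. If $u$ is a limit point of the $u_j$, then (3.2) and Condition 3 give $Z_\theta(u)=1$ almost surely.

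Since $T$ is arbitrary, there are infinitely many such points $u$ at mutual distance greater than 2. By (3.3) there is $y>0$ such that $P(\int_{u+B_1}Z_\theta\ge y)\ge1/2$ for each of them. With probability at least $1/2$, infinitely many of these events occur, and then $\int Z_\theta=\infty$. Thus $H(\theta)=\infty$. □

**Lemma 3.5:** *Let $\theta\in K$ with $\operatorname{sep}(\theta)>0$. Put $U_n=\delta_n^{-1}(K-\theta)$ and $\gamma=(d+1)\gamma_2$. For all $n$ and all integers $r\ge2$,*

$$E\Big(\int_{U_n\setminus B_r}Z_{n,\theta}\Big)^{1/2}\le\frac C{r\operatorname{sep}(\theta)^\gamma}. \tag{3.6}$$

**Proof:** Write $s=\operatorname{sep}(\theta)$ and $Z=Z_{n,\theta}$. For $u\in U_n$ with $|u|>1$, let $m\le n$ be the least integer with $|\delta_m^{-1}\delta_nu|>1$. Then $|\delta_m^{-1}\delta_nu|\le C$. This follows from (2.1) if $m>1$, and from the boundedness of $K$ if $m=1$. Hence $|u|\le C(n/m)^{\gamma_2}$, while $h^2(\theta,\theta+\delta_nu)\ge s/m$. Therefore

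$$EZ(u)^{1/2}=\big(1-\tfrac12h^2(\theta,\theta+\delta_nu)\big)^n\le\exp\{-cs|u|^{1/\gamma_2}\}. \tag{3.7}$$

Let $Q$ be a unit lattice cube at distance $j\ge2$ from the origin. Divide it into $M^d$ equal cubes $Q_i$, and choose $u_i\in Q_i\cap U_n$ whenever this set is nonempty. Then

$$\int_{Q\cap U_n}Z\le M^{-d}\sum_iZ(u_i)+\sum_i\int_{Q_i\cap U_n}|Z(u)-Z(u_i)|\,du.$$

By subadditivity of the square root, Jensen's inequality, (3.2) and (3.7),

$$E\Big(\int_{Q\cap U_n}Z\Big)^{1/2}\le M^{d/2}\exp\{-csj^{1/\gamma_2}\}+CM^{-\beta/2}.$$

With $M=\lceil\exp\{csj^{1/\gamma_2}/d\}\rceil$, the right side is at most $C\exp\{-c'sj^{1/\gamma_2}\}\le Cs^{-\gamma}j^{-d-1}$. There are at most $Cj^{d-1}$ cubes at distance $j$. Summing over $j\ge r$ proves (3.6). □

**Proof of Theorem 2:** Constants may now depend on $w$. Let $Y_n^w=\int w(\theta+\delta_nu)Z_{n,\theta}(u)\,du$, and let $Y^w_{n,r}$ be the same integral over $B_r$. Then

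$$R_n(\theta,w)=\log N_n-E\log Y_n^w. \tag{3.8}$$

Lemma 3.5 with $r=2$, followed by Jensen's inequality, gives

$$E(Y_n^w)^{1/2}\le C\operatorname{sep}(\theta)^{-\gamma},\qquad E\log Y_n^w\le C+2\gamma\log\frac1{\operatorname{sep}(\theta)}. \tag{3.9}$$

Let $\theta$ be a strong Lebesgue point of $w$ at which $w(\theta)>0$ and the convergence in Condition 3 holds. Since $EZ_{n,\theta}\le1$, we have $E|Y^w_{n,r}-w(\theta)Y_{n,r}|\to0$. So $Y^w_{n,r}\to w(\theta)Y_r$ in distribution.

For large $n$, simultaneously for all $\varepsilon\le1$, the set of $u\in B_\varepsilon$ with $w(\theta+\delta_nu)\ge w(\theta)/2$ has at least half the volume of $B_\varepsilon$. By (3.3),

$$P\big(Y^w_{n,1}<w(\theta)(2\varepsilon)^d/8\big)\le C\varepsilon^\beta.$$

Thus the negative parts of $\log Y^w_{n,r}$ and $\log Y_n^w$ are uniformly integrable for large $n$. In particular $\liminf E\log Y_n^w\ge\log w(\theta)+H_r(\theta)$ for every $r$. This proves (2.3) when $H(\theta)=\infty$.

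If $H(\theta)<\infty$, then $\operatorname{sep}(\theta)>0$ by Lemma 3.4. By Lemma 3.5, $Y_n^w-Y^w_{n,r}\to0$ in probability as $r\to\infty$, uniformly in $n$. Hence $Y_n^w\to w(\theta)\int Z_\theta$ in distribution. The positive parts of $\log Y_n^w$ are uniformly integrable by (3.9), and (2.3) follows from (3.8).

If $\operatorname{vol}K>0$, take $w$ uniform on $K$. Then (2.3) and (3.9) show that $J>0$ almost everywhere on $\{\operatorname{sep}>0\}$. Together with Lemma 3.4, this proves the last assertion of the theorem.

It remains to prove (2.4). By (2.3), (3.9) and Fatou's lemma,

$$\liminf\,[R_n(w)-\log N_n]\ge\int w\log(J/w).$$

For the reverse inequality, let $\tilde w$ be a positive continuous probability density on $K'$. Restricting its mixture to $\theta+\delta_nB_r$ gives, uniformly on $K$,

$$R_n(\theta,\tilde w)\le\log N_n-H_{n,r}(\theta)-\log\tilde w(\theta)+o(1).$$

Since $R_n(w)\le\int R_n(\theta,\tilde w)w(\theta)\,d\theta$, Lemma 3.2 shows that $\limsup[R_n(w)-\log N_n]\le-\int w(H_r+\log\tilde w)$. Let $\tilde w$ converge almost everywhere to $(1-\varepsilon)w+\varepsilon/\operatorname{vol}K'$, while staying bounded above and away from zero. Then let $\varepsilon\to0$ and $r\to\infty$. The bound becomes $\int w\log(J/w)$. □

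**Proof of Theorem 1:** Lemma 3.3 gives $\limsup[R_n-\log N_n]\le\log V$, which settles the case $V=0$.

Suppose that $V>0$, and let $V_\varepsilon$ be the integral of $J$ over $\{\operatorname{sep}\ge\varepsilon\}$. By Lemma 3.4, $V_\varepsilon\uparrow V$ as $\varepsilon\downarrow0$. For small $\varepsilon$, (2.4) applies to $w=V_\varepsilon^{-1}J\mathbf 1_{\{\operatorname{sep}\ge\varepsilon\}}$ and gives

$$R_n\ge R_n(w)=\log N_n+\log V_\varepsilon+o(1).$$

This proves (2.2), and part a) follows from Lemma 3.3. Letting $\varepsilon$ decrease slowly with $n$ gives priors with Bayes risk $R_n-o(1)$.

Now let $W_n$ be any probability measures on $K$ with Bayes risk $R_n(W_n)=R_n-o(1)$. Partition $K$ into its nonempty intersections $K_1,\dots,K_m$ with a grid of half-open cubes. Put $V_i=\int_{K_i}J$ and $\pi_{n,i}=W_n(K_i)$. The closure of $K_i$ differs from $K_i$ by a null set. Lemma 3.3, applied to this closure, gives strategies $q_{n,i}$ whose risk on $K_i$ is at most $\log N_n+\log(V_i+\varepsilon)$ for any fixed $\varepsilon>0$ and large $n$. Using the strategy $\sum_i\pi_{n,i}q_{n,i}$, we obtain

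$$R_n(W_n)\le\log N_n+\sum_i\pi_{n,i}\log\frac{V_i+\varepsilon}{\pi_{n,i}}.$$

Let $\pi$ be a limit point of the vectors $\pi_n$. Using (2.2) and letting $\varepsilon\to0$, we find that $\sum_i\pi_i\log(\pi_iV/V_i)\le0$. This forces $\pi_i=V_i/V$. Since the grid may be arbitrarily fine, $W_n$ converges weakly to $w^*$. □

## 4. Proof of Theorem 3.

We first reduce Condition 3 to a statement about one observation. We then prove that statement in the coordinates $\xi$, and finally adjoin the coordinates $\eta$.

For $y\in[0,\infty)^{m+1}$ and positive weights $a_0,\dots,a_m$ with sum one, put

$$F_a(y)=\sum_ja_jy_j-\prod_jy_j^{a_j},\qquad\operatorname{osc}y=\max_jy_j-\min_jy_j.$$

Taylor expansion near the diagonal and homogeneity give $0\le F_a(y)\le C(\operatorname{osc}y)^2/|y|$ for $y\neq0$. In this section constants may depend on the weights, points and test functions under consideration.

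**Lemma 4.1:** *Assume Condition 1 and fix $\theta\in K$. Suppose that*

$$\Psi=\lim_{n\to\infty}n\int F_a(p_{\theta+\delta_nu_0},\dots,p_{\theta+\delta_nu_m})\,d\lambda$$

*exists for all $m$, all rational weights, and all rational points $u_j$ with $u_0=0$. Then the convergence in Condition 3 holds at $\theta$. Among nonnegative processes that are continuous in probability, the law of $Z_\theta$ is characterized by the identities $E\prod_{j\ge1}Z_\theta(u_j)^{a_j}=e^{-\Psi}$.*

**Proof:** By independence, $E\prod_{j\ge1}Z_{n,\theta}(u_j)^{a_j}=(1-\int F_a\,d\lambda)^n\to e^{-\Psi}$. The vectors $(Z_{n,\theta}(u_j))_j$ are tight. The products are bounded in $L^{1/(1-a_0)}$, by Hölder's inequality. So every subsequential limit has the stated moments, for each subcollection of the points.

By uniqueness of Laplace transforms, these moments determine the law of each subcollection on the event that all its members are positive. By inclusion and exclusion they determine the joint law. Finally, (3.2) extends the convergence from rational points to all points. □

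We need the following facts from Ambrosio, Fusco and Pallara (2000). Here $B(z,r)$ is an open Euclidean ball in $\mathbf R^k$. Let $f\ge0$ have bounded variation on an open set. Write $Df$ for its distributional gradient, $|Df|$ for the Euclidean total variation measure of $Df$, and $\nu=dDf/d|Df|$.

**(BV1)** For $|Df|$-almost every $z$ there are $f^+(z)>0$ and $\rho(z)\in[0,1]$ such that

$$f(z+ty)\to f^+(z)\,\sigma_{\rho(z)}(\nu(z)\cdot y)\quad\text{in }L^1_{\rm loc}(dy)\text{ as }t\downarrow0. \tag{4.1}$$

Indeed, by their Lemma 3.76 and Theorem 3.78, $|Df|$-almost every point is either a jump point with normal $\nu$, in which case $\rho<1$, or a point of approximate continuity, in which case $\rho=1$. By their Proposition 3.92(c), the points of approximate continuity with value zero form a $|Df|$-null set.

**(BV2)** Let $B$ be a ball and $\bar f$ the mean of $f$ on $B$. Then $\int_B|f-\bar f|\le C_B|Df|(B)$. If $f$ vanishes on at least half of $B$, then

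$$\int_Bf\le C\operatorname{vol}(B\cap\{f>0\})^{1/k}\,|Df|(B).$$

The first bound is the Poincaré inequality. The second follows by applying the relative isoperimetric inequality to the sets $\{f>\tau\}$ and using the coarea formula.

**Lemma 4.2:** *Let $U\subset\mathbf R^k$ be a bounded open cube, and suppose that $\|p_\xi-p_{\xi'}\|_1\le L|\xi-\xi'|$ on $U$. For almost every $\xi\in U$ there is a finite measure $\mu_\xi$ such that, for all rational weights and rational points,*

$$\lim_{n\to\infty}n\int F_a\big((p_{\xi+u_j/n})_j\big)\,d\lambda=\int_{\rho<1}\int_{\mathbf R}F_a\big((\sigma_\rho(s+\nu\cdot u_j))_j\big)\,ds\,\frac{\mu_\xi(d\nu,d\rho)}{1-\rho}. \tag{4.2}$$

**Proof:** Throughout the proof, $t$ runs through the numbers $1/n$.

*Step 1: the measures.* Put $f_x(\xi)=p_\xi(x)$. Mollification in $\xi$ preserves the Lipschitz bound. So, by Fatou's lemma, the Euclidean norm of the gradient of the mollified function has $\lambda$-integral at most $kL$ at each $\xi$. Lower semicontinuity of the variation and Fatou's lemma then give

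$$\int|Df_x|(G)\,\lambda(dx)\le kL\operatorname{vol}G \tag{4.3}$$

for open sets $G$ with closure in $U$, and hence for all Borel sets $G\subset U$. In particular $f_x$ has bounded variation for $\lambda$-almost every $x$.

Let $\nu_x(z)$ and $\rho_x(z)$ be as in (BV1). They can be chosen jointly measurable in $(x,z)$. Indeed, $Df_x$ and $|Df_x|$ are measurable kernels, being determined by integrals of $f_x$ against countably many test functions. The vector $\nu_x(z)$ is a limit of ratios of their values on balls, and $\rho_x(z)$ is a limit of ratios of averages of $f_x$ over half balls.

By (4.3) and disintegration, there are measures $\mu_z$ of mass at most $kL$ such that, for bounded measurable $\phi$,

$$\iint\phi(z,\nu_x(z),\rho_x(z))\,|Df_x|(dz)\,\lambda(dx)=\int_U\int\phi(z,\nu,\rho)\,\mu_z(d\nu,d\rho)\,dz. \tag{4.4}$$

Only the restriction of $\mu_z$ to $\{\rho<1\}$ enters (4.2), and it is this restriction that is meant in Theorem 3.

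*Step 2: a comparison for one function.* Fix the points $u_j$. Let $F$ be a Lipschitz function on $[0,\infty)^{m+1}$, homogeneous of degree one, which vanishes when $\min y_j\ge(1-\varepsilon_0)\max y_j$ for some $\varepsilon_0\in(0,1)$. Let $\varphi$ be a smooth probability density of compact support on $\mathbf R^k$. Choose $R$ larger than the sum of the largest Euclidean norm of a point in this support and the largest Euclidean norm of a $u_j$. Define

$$\kappa(y,\nu,\rho)=\frac1{1-\rho}\int\varphi(y+s\nu)\,F\big((\sigma_\rho(s+\nu\cdot u_j))_j\big)\,ds$$

for $\rho<1$, and $\kappa(y,\nu,1)=0$. This function is continuous, and smooth in $y$. It vanishes if $\rho\ge1-\varepsilon_0$ or $y\notin B(0,R)$. For $f\ge0$ of bounded variation put

$$\mathcal E_tf(\xi)=\int\varphi(v)F\big((f(\xi+tv+tu_j))_j\big)\,dv-t^{1-k}\int\kappa\Big(\frac{z-\xi}t,\nu(z),\rho(z)\Big)|Df|(dz).$$

Since $F$ is Lipschitz and vanishes on the diagonal, the Poincaré inequality gives

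$$|\mathcal E_tf(\xi)|\le Ct^{1-k}|Df|(B(\xi,Rt)). \tag{4.5}$$

Put $M_t(z)=t^{1-k}|Df|(B(z,2Rt))$. We claim that for $|Df|$-almost every $z$,

$$\sup_{\xi\in B(z,Rt)}|\mathcal E_tf(\xi)|=o(M_t(z))\qquad\text{as }t\to0. \tag{4.6}$$

Take $z$ satisfying (4.1) that is also a Lebesgue point of $(\nu,\rho)$ with respect to $|Df|$. By the Besicovitch differentiation theorem, $|Df|$-almost every $z$ qualifies. Write $\nu_0=\nu(z)$, $\rho_0=\rho(z)$, $f_t(y)=f(z+ty)$ and $\xi=z+ty_0$. Then $M_t(z)=|Df_t|(B(0,2R))$.

In the second term of $\mathcal E_tf(\xi)$, replace $(\nu,\rho)$ by $(\nu_0,\rho_0)$, and replace $|Df|$ by $\nu_0\cdot Df=(\nu_0\cdot\nu)|Df|$. By the Lebesgue point property the error is $o(M_t(z))$, uniformly in $y_0\in B(0,R)$. Integration by parts then gives $\mathcal E_tf(\xi)=\Lambda(f_t)+o(M_t(z))$, where

$$\Lambda(g)=\int\varphi(v)F\big((g(y_0+v+u_j))_j\big)\,dv+\int g(y)\,\nu_0\cdot\nabla_y\kappa(y-y_0,\nu_0,\rho_0)\,dy.$$

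The functional $\Lambda$ is Lipschitz for the norm of $L^1(B(0,2R))$, uniformly in $y_0$.

Suppose first that $\rho_0<1$, and let $g$ be the step function on the right of (4.1). Write $y_0+v=y+s\nu_0$ with $y\perp\nu_0$. The first term of $\Lambda(g)$ becomes

$$f^+(z)(1-\rho_0)\int_{\nu_0^\perp}\kappa(y-y_0,\nu_0,\rho_0)\,dy.$$

The second term is the negative of this, because $\nu_0\cdot Dg$ is $f^+(z)(1-\rho_0)$ times surface measure on $\nu_0^\perp$. Thus $\Lambda(g)=0$, and $\Lambda(f_t)\to0$ uniformly in $y_0$. Lower semicontinuity of the variation gives $\liminf M_t(z)>0$, so (4.6) holds.

Suppose next that $\rho_0=1$. Then the second term of $\Lambda$ vanishes, and $f_t$ converges to the constant $b=f^+(z)>0$. Since $F$ vanishes when all its arguments are within $\varepsilon_0b/2$ of $b$,

$$|\Lambda(f_t)|\le C\int_{B(0,2R)}g_t,\qquad g_t=(|f_t-b|-\varepsilon_0b/2)^+.$$

We have $|Dg_t|\le|Df_t|$, and the volume of $\{g_t>0\}\cap B(0,2R)$ tends to zero. The second inequality in (BV2) gives $\Lambda(f_t)=o(M_t(z))$. This proves (4.6).

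*Step 3: integration over $x$.* This step follows the pattern of Cheeger and Kleiner (2010). For positive rational $\varepsilon$ and $\tau$, let $G_x$ be the set of $z$ at which, for $f=f_x$, the supremum in (4.6) exceeds $\varepsilon M_t(z)$ for some $t<\tau$ with $B(z,2Rt)\subset U$. The supremum can be taken over rational $\xi$, so these sets are jointly measurable. By (4.3), the measure

$$G\mapsto\int|Df_x|(G\cap G_x)\,\lambda(dx)$$

has a bounded density $b_{\varepsilon,\tau}$. By (4.6) and dominated convergence, $b_{\varepsilon,\tau}\downarrow0$ almost everywhere as $\tau\downarrow0$.

Let $t<\tau$ and $B(\xi,3Rt)\subset U$. If $B(\xi,Rt)$ contains a point outside $G_x$, then $|\mathcal E_tf_x(\xi)|\le\varepsilon t^{1-k}|Df_x|(B(\xi,3Rt))$. Otherwise $B(\xi,Rt)\subset G_x$, and we use (4.5). Integrating the sum of the two bounds gives

$$\frac1t\int|\mathcal E_tf_x(\xi)|\,\lambda(dx)\le C\varepsilon+Ct^{-k}\int_{B(\xi,Rt)}b_{\varepsilon,\tau}.$$

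Let $t\to0$ at a common Lebesgue point of the functions $b_{\varepsilon,\tau}$, then let $\tau\to0$, and then $\varepsilon\to0$. For almost every $\xi$ we obtain

$$\frac1t\int|\mathcal E_tf_x(\xi)|\,\lambda(dx)\to0. \tag{4.7}$$

*Step 4: conclusion.* Let $\Phi_t(\xi)=t^{-1}\int F((p_{\xi+tu_j})_j)\,d\lambda$, and let $\Phi(\xi)$ be the right side of (4.2) with $F$ in place of $F_a$. By (4.4) and (4.7),

$$\int\varphi(v)\Phi_t(\xi+tv)\,dv=\iint\kappa(y,\nu,\rho)\,\mu_{\xi+ty}(d\nu,d\rho)\,dy+o(1).$$

Approximate $\kappa$ uniformly by finite sums of products of a continuous function of $y$ and a continuous function of $(\nu,\rho)$. Lebesgue's differentiation theorem then shows that, for almost every $\xi$, the right side tends to $\iint\kappa\,d\mu_\xi\,dy=\Phi(\xi)$.

The Lipschitz hypothesis gives $|\Phi_t(\xi+tv)-\Phi_t(\xi)|\le C|v|$, with $C$ independent of $t$ and $\varphi$. Taking a sequence of densities $\varphi$ whose supports shrink to the origin, we conclude that $\Phi_t(\xi)\to\Phi(\xi)$ almost everywhere.

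Finally, $F_a$ is continuous and at most $C(\operatorname{osc}y)^2/|y|$. Hence for each $\varepsilon>0$ there is a function $F$ of the kind used above with $|F_a(y)-F(y)|\le\varepsilon\operatorname{osc}y$. Replacing $F_a$ by $F$ changes the expressions on both sides of (4.2) by at most $C\varepsilon$, uniformly in $n$. Only countably many choices of weights, points, $F$ and $\varphi$ are needed, so one null set serves for all of them. □

**Proof of Theorem 3:** Condition 1 follows for large $n$ from the triangle inequality and the bound $h^2(\theta,\theta')\le\|p_\theta-p_{\theta'}\|_1$. For the remaining $n$ it follows from $h^2\le2$.

Cover $K$ by finitely many open cubes on which Condition 4 holds, and work in one of them. Apply Lemma 4.2 for each $\eta$. The constructions in Step 1 are jointly measurable in $\eta$ as well, and the disintegration can be taken with respect to $d\xi\,d\eta$. Thus $\mu_\theta$ is measurable in $\theta$, and by Fubini's theorem (4.2) holds for almost every $\theta$.

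Put $S_\theta=\sqrt{p_\theta}$. This is a Lipschitz function of $\eta$ with values in the separable Hilbert space $L^2(\lambda)$. Its gradient $\dot S_\theta=\nabla_\eta S_\theta$ therefore exists almost everywhere, is bounded, and is also its weak gradient. Fix a strong Lebesgue point $\theta$ of $\dot S$ at which (4.2) holds. We first show that for every $(u,v)$,

$$\sqrt n\,\big(S_{\theta+\delta_n(u,v)}-S_{\theta+\delta_n(u,0)}\big)\to v\cdot\dot S_\theta\quad\text{in }L^2(\lambda). \tag{4.8}$$

Replace $\theta$ on the left by $\theta+\delta_nz$ and average over $z\in B_\varepsilon$, where $\varepsilon\le1$. By Condition 4 this changes the left side by at most $C\sqrt\varepsilon$ in norm. The result is the average over $z$ of $\int_0^1v\cdot\dot S_{\theta+\delta_n(z+(u,\tau v))}\,d\tau$. This converges to $v\cdot\dot S_\theta$ by the choice of $\theta$. Letting $\varepsilon\to0$ proves (4.8). Taking $u=0$ and both signs of $v$ shows also that $\dot S_\theta=0$ almost everywhere on $\{S_\theta=0\}$.

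We next separate the contributions of $\xi$ and $\eta$. Put

$$\tilde F(y)=F_a(y_0^2,\dots,y_m^2),\qquad Q(y)=2\sum_ja_j\Big(y_j-\sum_ia_iy_i\Big)^2.$$

Taylor expansion near the diagonal and homogeneity give

$$|\tilde F(y)-Q(y)|\le C(\operatorname{osc}y)^3/|y|,\qquad 0\le\tilde F(y)\le C(\operatorname{osc}y)^2. \tag{4.9}$$

On $\{\operatorname{osc}y\le3\}$, the function $Q$ is Lipschitz, and $\tilde F-Q$ is continuous and vanishes at infinity. So $\tilde F$ is uniformly continuous there. It follows that for every $\varepsilon>0$,

$$|\tilde F(y')-\tilde F(y)|\le\varepsilon(\operatorname{osc}y)^2+C_\varepsilon|y'-y|^2. \tag{4.10}$$

Indeed, if $|y'-y|$ is a sufficiently small multiple of $\operatorname{osc}y$, rescale so that $\operatorname{osc}y=1$ and use uniform continuity. Otherwise use the second bound in (4.9).

Fix rational weights and rational points $(u_j,v_j)$ with $(u_0,v_0)=0$. Define the following vector-valued functions of $x$:

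$$y_n=(S_{\theta+\delta_n(u_j,0)})_j,\qquad y_n'=(S_{\theta+\delta_n(u_j,v_j)})_j,\qquad b=(v_j\cdot\dot S_\theta)_j.$$

By (4.8), $\sqrt n(y_n'-y_n)\to b$ in $L^2$. Both $(\sqrt p-\sqrt q)^2$ and $\sqrt p\,|\sqrt p-\sqrt q|$ are at most $|p-q|$, so Condition 4 gives

$$n\int(\operatorname{osc}y_n)^2d\lambda\le C,\qquad n\int(\operatorname{osc}y_n')^2d\lambda\le C,\qquad n\int S_\theta\operatorname{osc}y_n\,d\lambda\le C. \tag{4.11}$$

Let $A_n=\{S_\theta>0,\ \operatorname{osc}y_n+\operatorname{osc}y_n'\le n^{-1/4}S_\theta\}$. By (4.11), $P_\theta(A_n^c)\le Cn^{-1/2}$. The finite measure $|b|^2d\lambda$ is absolutely continuous with respect to $P_\theta$, so $\int_{A_n^c}|b|^2d\lambda\to0$. Hence $n\int_{A_n^c}|y_n'-y_n|^2d\lambda\to0$, and (4.10) yields

$$n\int_{A_n^c}|\tilde F(y_n')-\tilde F(y_n)|\,d\lambda\to0.$$

On $A_n$, the last bound in (4.11) gives $n\int_{A_n}(\operatorname{osc}y_n)^2d\lambda\le Cn^{-1/4}$. By (4.9), therefore, $n\int_{A_n}\tilde F(y_n)\,d\lambda\to0$, while

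$$n\int_{A_n}\tilde F(y_n')\,d\lambda=n\int_{A_n}Q(y_n')\,d\lambda+O(n^{-1/4})\to\int Q(b)\,d\lambda.$$

Writing $\bar v=\sum a_jv_j$ and $I=I(\theta)$, we have shown that

$$n\int\tilde F(y_n')\,d\lambda-n\int\tilde F(y_n)\,d\lambda\to\frac12\Big(\sum_ja_jv_j^TIv_j-\bar v^TI\bar v\Big). \tag{4.12}$$

Let $\Psi_1$ and $\Psi_2$ be the right sides of (4.2) and (4.12). Then the hypothesis of Lemma 4.1 holds with $\Psi=\Psi_1+\Psi_2$. This proves Condition 3.

To identify the limit, note that the normal factor in (2.6) has mixed moments $e^{-\Psi_2}$. For the Poisson factor, write $\sigma_j=\sigma_\rho(s+\nu\cdot u_j)$. The product formula for Poisson processes gives

$$\log E\prod_{j\ge1}Z^{\mu_\theta}(u_j)^{a_j}=-\sum_ja_j\int\nu\cdot u_j\,d\mu_\theta+\iint\Big(\prod_{j\ge0}\sigma_j^{a_j}-\sigma_0\Big)ds\,\frac{d\mu_\theta}{1-\rho}.$$

Since $\int(\sigma_j-\sigma_0)\,ds=(1-\rho)\,\nu\cdot u_j$, this equals $-\Psi_1$. Lemma 4.1 now gives (2.6).

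If $I$ is nonsingular, the normal factor has integral $(2\pi)^{l/2}(\det I)^{-1/2}\exp\{\frac12\Delta^TI^{-1}\Delta\}$. If $I$ is singular, its integral is infinite. Taking expected logarithms gives (2.7).

If $\int|\nu\cdot u|\,d\mu_\theta=0$ for some $u\ne0$, then $Z^{\mu_\theta}$ is constant in the direction $u$. Its integral is almost surely positive by (3.3), and so is infinite. Otherwise

$$EZ^{\mu_\theta}(u)^{1/2}=\exp\Big\{-\frac12\int\frac{1-\sqrt\rho}{1+\sqrt\rho}\,|\nu\cdot u|\,d\mu_\theta\Big\}\le e^{-c_\theta|u|}$$

for some $c_\theta>0$. The argument following (3.7) then shows that $\mathcal H(\mu_\theta)<\infty$. The remaining assertions follow from Theorem 1. □

## 5. Applications.

We consider location families, for which Condition 2 always holds. We assume that $\operatorname{vol}K>0$.

First let $p_\theta(x)=g(x-\theta)$, where $g$ is any density of bounded variation on $\mathbf R^d$. Condition 4 holds with $k=d$. By (4.4), $\mu_\theta=\mu$ is the image of the jump part of $|Dg|$ under $z\mapsto(-\nu(z),\rho(z))$. If the directions under $\mu$ are not confined to a hyperplane, then

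$$R_n=d\log n+\log\operatorname{vol}K-\mathcal H(\mu)+o(1). \tag{5.1}$$

The jumps may be dense. The absolutely continuous and Cantor parts of $Dg$ have no effect on the constant.

Suppose that $g$ is uniform on a polytope $T=\{y:\ell_i(y)\le c_i\}$, with one linear form $\ell_i$ for each facet. The variables $n\min_j\{c_i-\ell_i(X_j-\theta)\}$ converge to independent exponential variables $\epsilon_i$. The rate of $\epsilon_i$ is the density of $\ell_i(X_1-\theta)$ at its endpoint $c_i$. Hence $Z_\theta$ is the indicator of the random cell $\{u:-\ell_i(u)\le\epsilon_i\text{ for all }i\}$, and $H$ is the expected logarithm of its volume.

If $T$ is a simplex, each barycentric coordinate has density $d$ at zero. The cell is then a copy of $-T$ scaled by $G/d$, where $G$ is gamma distributed with shape $d+1$. With $\psi$ the digamma function,

$$H=\log\operatorname{vol}T+d\,\psi(d+1)-d\log d,\qquad R_n=d\log(nd)-d\,\psi(d+1)+\log\frac{\operatorname{vol}K}{\operatorname{vol}T}+o(1). \tag{5.2}$$

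Jeffreys' prior can be read from the Hellinger distance between neighboring distributions, and Shemyakin (2014) used this distance to define priors in nonregular families. The next result shows that no rule based only on local two-point limit experiments can give the least favorable prior in general.

**Proposition 5.1:** *For $y\in\mathbf R^2$ put $y_3=-y_1-y_2$. Consider the location families of the uniform distributions on the triangle $\{\max_iy_i\le2/3\}$ and on the hexagon $\{\max_i|y_i|\le2/3\}$. For every $u$, the two-point experiments $(P_\theta^n,P^n_{\theta+u/n})$ have the same limit in the two families. Nevertheless $H_{\rm hex}-H_{\rm tri}>0.04$.*

**Proof:** The triangle has three exponential variables of rate 1, and the hexagon has six of rate $1/2$. An experiment consisting of two uniform distributions on sets of equal volume is determined, up to equivalence, by the probability of their overlap. The limiting overlap probabilities are $\exp\{-\sum u_i^-\}$ and $\exp\{-\frac12\sum|u_i|\}$. They agree because $u_1+u_2+u_3=0$.

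The triangle has area 2, so (5.2) gives $H_{\rm tri}=2\psi(3)-\log2$.

For the hexagon the cell is $\{u:-2E_i\le u_i\le2E_i',\ i=1,2,3\}$, with six independent standard exponential variables. Put $L_i=E_i+E_i'$. Given the $L_i$, the $E_i$ are independent and uniform on $[0,L_i]$. Let $f_L$ be the conditional density of $S=\sum E_i$. The area of the cell is $4L_1L_2L_3f_L(S)$. Since $f_L$ has variance $\sum L_i^2/12$, the normal upper bound on entropy gives

$$H_{\rm hex}\ge\log4+3\psi(2)-\tfrac12E\log\Big(\frac{2\pi e}{12}\sum_iL_i^2\Big).$$

The sum $G=\sum L_i$ is gamma distributed with shape 6, and $E\sum(L_i/G)^2=3/7$. By Jensen's inequality, $E\log\sum L_i^2\le2\psi(6)+\log(3/7)$. Since $3\psi(2)-\psi(6)-2\psi(3)=-137/60$, we conclude that

$$H_{\rm hex}-H_{\rm tri}\ge\log8-\frac{137}{60}-\frac12\log\frac{\pi e}{14}=0.043\ldots\qquad\square$$

In particular, let $K$ consist of two disjoint closed unit squares, one indexing triangles and the other hexagons. The local two-point limit experiments are the same at all points of $K$. Yet by Theorem 1 the limiting least favorable prior gives the first square more than $1.04$ times the mass of the second.

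We finish with power singularities, which have other rates and are treated directly by Theorem 1. They include the gamma location families with shape less than 2.

**Proposition 5.2:** *Let $0<\alpha<2$, and let $g(x)=x^{\alpha-1}\ell(x)e^{-x}\mathbf 1_{\{x>0\}}$ be a density. Suppose that $\ell$ is continuously differentiable on $(0,\infty)$, bounded, and bounded away from zero. Suppose also that $x\ell'(x)$ is bounded and tends to zero as $x\downarrow0$. Then the location family of $g$ satisfies*

$$R_n=\frac1\alpha\log\big(n\,\ell(n^{-1/\alpha})\big)+\log\operatorname{vol}K-C_\alpha+o(1), \tag{5.3}$$

*where $C_\alpha$ is finite and depends only on $\alpha$. Moreover $C_1=1$.*

**Proof:** Take $t=\delta_n=(n\ell(n^{-1/\alpha}))^{-1/\alpha}$, which is a rate after finitely many terms are changed. By homogeneity,

$$n\int F_a\big((g(x-tu_j))_j\big)\,dx=\int F_a\big((nt\,g(t(y-u_j)))_j\big)\,dy.$$

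The functions $nt\,g(ty)$ converge to $y^{\alpha-1}\mathbf 1_{\{y>0\}}$ and are bounded by a multiple of it. For large $y$, the logarithms of the arguments of $F_a$ differ by at most $C(t+1/y)$. So the integrand is then at most $Cy^{\alpha-1}e^{-ty}(t+1/y)^2\le Cy^{\alpha-3}$, which is integrable at infinity.

These bounds are uniform for bounded $u_j$, and the case $a_0=a_1=1/2$ gives Condition 1. Dominated convergence and Lemma 4.1 give Condition 3, with a limit that depends only on $\alpha$. The interval on which only one of the two densities vanishes shows that $h^2(\theta,\theta')\ge c|\theta-\theta'|^\alpha$ on $K$. Thus $\operatorname{sep}>0$, so $C_\alpha=H$ is finite by Theorem 2, and (5.3) follows from Theorem 1.

For $\alpha=1$ we may compute the limit with $\ell=1$. It is $Z(u)=e^u\mathbf 1_{\{u<\epsilon\}}$, with $\epsilon$ standard exponential. Hence $C_1=E\epsilon=1$. □

Take $\alpha=1$ and $\ell(x)$ proportional to $2+\sin\log\log(e+1/x)$. Then $h^2(\theta,\theta')$ lies between two positive multiples of $|\theta-\theta'|$ near $K$, but by (5.3) the sequence $R_n-\log n$ has no limit. This proves Remark 3. Since Conditions 1 and 2 hold with $\delta_n=1/n$, it also shows that they alone do not imply the convergence of $R_n-\log N_n$.
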